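\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\top}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tod}{\overset{\mathcal D}{\longrightarrow}}

\title{The Mahalanobis kernel heritability estimator:\\ A short proof of consistency and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heritability is often estimated by maximizing a Gaussian random-effects likelihood. Ma and Dicker showed that, with the Mahalanobis kernel and Gaussian genotypes, this estimator is consistent and asymptotically normal even when the genetic effects are fixed. They deduce this from theorems of Dicker and Erdogdu, whose analysis uses concentration and normal approximation results for quadratic forms. We give a short direct proof. In the eigenbasis of the kernel, a single maximal inequality for partial sums controls the likelihood over the whole parameter space and also linearizes the likelihood equations. The only input from random matrix theory is the Marchenko--Pastur law. No bounds on extreme eigenvalues are needed, so the previously excluded aspect ratio one is covered. We also correct the asymptotic variance printed by Ma and Dicker, and shorten the proof of their characterization of partitioned heritability.
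\end{abstract}

\section{Introduction}

The heritability of a trait measures how much of its variation is accounted for by genotype. In genome-wide association studies it is usually estimated from a linear mixed model, in which the effects of single nucleotide polymorphisms (SNPs) are treated as random. \citet{MD} take the effects to be fixed and the genotypes to be random. They define the $C$-heritability, which includes total and partitioned heritability as special cases, and estimate it by Gaussian maximum likelihood with the Mahalanobis kernel. Their main result, Proposition 2 in their paper, is that this maximum likelihood estimator (MLE) is consistent and asymptotically normal.

Their proof is an application of Theorems 1--2 of \citet{DE16}, which contain the analytic work. There are two difficulties. The rotated phenotypes are dependent, because the effect vector has fixed length. And the estimator is a global maximizer of a nonconcave function on a noncompact set, near whose boundary some fitted variances tend to zero.

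This paper gives a complete proof from classical tools. We order the eigenvalues of the kernel and write the likelihood in terms of the ratios of fitted to true variances. These ratios are monotone in the index, so summation by parts bounds every error term by the maximum of one sequence of partial sums. Very small ratios are raised to a fixed floor, at a cost that does not depend on the parameters. This gives consistency. The likelihood equations are then an exact $2\times2$ linear system for the estimation error, which gives normality.

We use the same estimator and hypotheses as Ma and Dicker, except that the ratio of SNPs to subjects may now tend to one. One part of their statement has to be changed: the printed variance formula is incorrect. We prove the result with the correct variance, and identify the quantity that the printed formula describes.

Section \ref{sec:model} sets up the model and the estimator. Section \ref{sec:results} states the results, and Section \ref{sec:disc} discusses their scope. The proofs are in the Appendix.

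\subsection{Related work}

The closest work is \citet{DE16}. The idea of using rotational invariance to randomize the fixed effect vector, and then coupling it with a Gaussian vector, is theirs, and we use it. Their analysis draws on the theory of quadratic forms in \citet{DE17}. That paper obtains consistency from a uniform Hanson--Wright inequality proved by chaining, and normality from Stein's method and a Taylor expansion of the score. Its bounds depend on the largest and the smallest nonzero eigenvalue of the kernel, and it treats singular and nonsingular kernels separately. None of these steps is needed below.

\citet{HL} allow non-Gaussian designs and heteroscedastic noise, and any positive aspect ratio. Their consistency theorem provides a consistent sequence of roots of the likelihood equation, rather than consistency of the global maximizer. The distinction matters because variance components likelihoods can have several modes \citep{GDP}. \citet{WL} give consistency and rates for general kernels whose nonzero eigenvalues are bounded above and below. Sparse random effects are studied by \citet{BGL} and \citet{J16}.

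The individual devices in our proof are standard. Comparing the likelihood with its value at the truth goes back to \citet{Wald}. Writing variance components likelihood equations as weighted least squares appears in \citet{And}. Summation by parts for monotone weights is familiar from isotonic regression. Our contribution is the truncation step and the observation that, with it, these devices prove the whole result.

\section{The fixed-effects model and the Mahalanobis MLE}\label{sec:model}

\subsection{$C$-heritability}

Let $\by\in\R^n$ contain the phenotypes, and let $Z$ be the $n\times m$ genotype matrix with rows $\bz_i^\T$. Assume that
\begin{equation}\label{model}
\by=Z\bu+\be,\qquad \bz_1,\dots,\bz_n\sim\N(0,\Sigma),\qquad \be\sim\N(0,\sigma_e^2I),
\end{equation}
where $\bz_1,\dots,\bz_n,\be$ are independent, $\Sigma$ is positive definite, and $\bu\in\R^m$ is fixed. For an $m\times k$ matrix $C$ of rank $k$, the $C$-heritability is
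\[
h^2=h_C^2=1-\frac{\E\,\Var(y_1\mid C^\T\bz_1)}{\Var(y_1)}.
\]
Put
\[
W=ZC(C^\T\Sigma C)^{-1/2},\qquad \bv=(C^\T\Sigma C)^{-1/2}C^\T\Sigma\bu .
\]
The rows $\bw_i^\T$ of $W$ are independent $\N(0,I_k)$ vectors, and $\Cov(\bw_i,y_i)=\bv$. Thus $y_i-\bw_i^\T\bv$ is uncorrelated with $\bw_i$, and by joint normality it is independent of $\bw_i$. Hence
\begin{equation}\label{reduced}
\by=W\bv+\be_C,\qquad \be_C\sim\N(0,\sigma^2I)\ \text{ independent of }W,
\end{equation}
where $\sigma^2=\bu^\T\Sigma\bu+\sigma_e^2-\|\bv\|^2$. With $\eta^2=\|\bv\|^2/\sigma^2$, we have $h^2=\eta^2/(1+\eta^2)$. This is the reduction used by Ma and Dicker, who write $W_C$, $\sigma^2_{C^\perp}$ and $\eta_C^2$ for $W$, $\sigma^2$ and $\eta^2$.

\subsection{Estimating $h^2$}

The Mahalanobis kernel matrix is $K=WW^\T/k$. For $a,t>0$, let
\begin{equation}\label{lik}
\ell(a,t)=-\frac12\log a-\frac1{2n}\log\det(tK+I)-\frac1{2na}\by^\T(tK+I)^{-1}\by .
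\end{equation}
Let $(\hat\sigma^2,\hat\eta^2)$ be any measurable choice of maximizer of $\ell$ over $(0,\infty)^2$, defined arbitrarily if there is none. The estimator of $h^2$ is $\hat h^2=\hat\eta^2/(1+\hat\eta^2)$.

\section{Properties of $C$-heritability and its estimator}\label{sec:results}

\subsection{Partitioned heritability}

Let $\cS\subseteq\{1,\dots,m\}$ be a set of SNPs, and write
\[
\Sigma_{\cS^c\mid\cS}=\Sigma_{\cS^c,\cS^c}-\Sigma_{\cS^c,\cS}\Sigma_{\cS,\cS}^{-1}\Sigma_{\cS,\cS^c}.
\]
We first record Proposition 1 of \citet{MD}, which characterizes the heritability attributable to $\cS$. As in their proof, the conditions apply to the numerator of $h^2_\cS=\bu^\T\Gamma\bu/\Var(y_1)$.

\begin{prop}\label{prop:part}
Suppose that a symmetric matrix $\Gamma=\Gamma(\Sigma)$ is assigned to each positive definite $\Sigma$, and that
\begin{itemize}
\item[(i)] $0\le\bu^\T\Gamma\bu\le\bu^\T\Sigma\bu$ for every $\bu$;
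\item[(ii)] $\bu^\T\Gamma\bu=\bu^\T\Sigma\bu$ whenever $\bu_{\cS^c}=0$;
\item[(iii)] $\Gamma$ is unaffected by changes to the block $\Sigma_{\cS^c,\cS^c}$.
\end{itemize}
Then $\bu^\T\Gamma\bu=\bu^\T\Sigma\bu-\bu_{\cS^c}^\T\Sigma_{\cS^c\mid\cS}\bu_{\cS^c}$.
\end{prop}

The proof in the Appendix keeps Ma and Dicker's idea of shrinking $\Sigma_{\cS^c,\cS^c}$. It replaces their block calculations by the variational view of the Schur complement \citep{AT}. Proposition \ref{prop:part} is not used in what follows.

\subsection{Consistency and asymptotic normality}

All model parameters may depend on $n$. Define
\[
P=\eta^2K(\eta^2K+I)^{-1},\qquad s_n^2=\frac{\tr(P^2)}n-\Big(\frac{\tr P}n\Big)^2,
\]
and
\begin{equation}\label{variances}
V_n=2h^4(1-h^2)^2\Big(\frac1{s_n^2}-\frac nk\Big),\qquad
\psi_n=2\sigma^4\Big(1-\frac{(\tr P)^2}{n\,\tr(P^2)}\Big)^{-1}.
\end{equation}
The following is the main result.

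\begin{prop}\label{prop:main}
Assume \eqref{model}. Let $n\to\infty$ with $k/n\to\rho\in(0,\infty)$, and suppose that $\sigma^2$ and $\eta^2$ stay in a compact subset of $(0,\infty)$. Then $\ell$ attains its maximum with probability tending to one, $\hat h^2-h^2\to0$ in probability, and
\begin{equation}\label{clt}
\frac{\sqrt n\,(\hat h^2-h^2)}{\sqrt{V_n}}\tod\N(0,1),\qquad
\frac{\sqrt n\,(\hat\sigma^2-\sigma^2)}{\sqrt{\psi_n}}\tod\N(0,1).
\end{equation}
If $\eta^2$ converges, then $V_n$ converges in probability to a constant $V\in(0,\infty)$, and $\sqrt n(\hat h^2-h^2)\tod\N(0,V)$.
\end{prop}

The proof is in the Appendix. Apart from textbook probability, chiefly Kolmogorov's maximal inequality and Lyapunov's central limit theorem, it uses one outside result.

\medskip\noindent\textbf{Marchenko--Pastur theorem} \citep{MP,BS}. \emph{If $W$ is an $n\times k$ matrix of independent $\N(0,1)$ variables and $k/n\to\rho\in(0,\infty)$, then the empirical distribution of the eigenvalues of $WW^\T/k$ converges weakly, in probability, to a nonrandom law $\mu$ on $[0,\infty)$. This law has mean $1$ and variance $1/\rho$, and $\mu((0,\infty))=\min(1,\rho)$.}

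\subsection{The asymptotic variance}

\citet{MD} give $\psi_n/(1+\eta^2)^4$ as the asymptotic variance of $\hat h^2$. (The display in their proposition also carries a stray exponent $-1$, which is absent from their proof.) This formula cannot hold. Doubling $\bu$ and $\sigma_e$ leaves $h^2$, $\eta^2$ and the law of $\hat h^2$ unchanged, but multiplies $\psi_n$ by $16$. Normalizing $\Var(y_1)=1$ does not repair it: as $\eta^2\downarrow0$, the large-$n$ limit of their expression tends to $2(1+\rho)$, whereas $V\to2\rho$.

By \eqref{clt}, $\psi_n$ is the asymptotic variance of $\hat\sigma^2$. In their proof it is used as the variance of $\hat\eta^2$. The correct value $V$ is not new. It follows by the delta method from the formula in Theorem 3.3 of \citet{HL} for homoscedastic Gaussian noise, which they note agrees with \citet{DE16}.

\section{Discussion}\label{sec:disc}

The analysis of the likelihood in the Appendix is deterministic once three facts about the rotated phenotypes are known. These are a bound on partial sums, a central limit theorem for two weighted sums, and a bound on a negative moment. The last takes the place of a lower bound on the nonzero eigenvalues of $K$, which is why $\rho=1$ needs no separate treatment. The proof also shows where the term $-n/k$ in $V_n$ comes from: it arises from fixing the length of $\bv$, and is absent for Gaussian random effects.

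Normality of the genotypes is used in \eqref{reduced} and in the rotation step. Our argument therefore does not cover the non-Gaussian designs of \citet{HL}. Nor does it give the finite-sample bounds of \citet{DE17}.

\appendix
\section*{Appendix}

\noindent\textbf{Proof of Proposition \ref{prop:part}.}

Given $\bu$, define $\bw$ by $\bw_{\cS^c}=\bu_{\cS^c}$ and $\bw_\cS=-\Sigma_{\cS,\cS}^{-1}\Sigma_{\cS,\cS^c}\bu_{\cS^c}$. Then $\bw^\T\Sigma\bw=\bu_{\cS^c}^\T\Sigma_{\cS^c\mid\cS}\bu_{\cS^c}$. Change the block $\Sigma_{\cS^c,\cS^c}$ so that $\Sigma_{\cS^c\mid\cS}$ is multiplied by $t>0$. The new matrix is positive definite, and $\Gamma$ and $\bw$ are unchanged. So (i) gives $0\le\bw^\T\Gamma\bw\le t\,\bw^\T\Sigma\bw$ for all $t>0$, that is, $\bw^\T\Gamma\bw=0$. By (i) and (ii), $\Sigma-\Gamma$ is positive semidefinite and its quadratic form vanishes at $\bu-\bw$. Hence $(\Sigma-\Gamma)(\bu-\bw)=0$, and
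\[
\bu^\T(\Sigma-\Gamma)\bu=\bw^\T(\Sigma-\Gamma)\bw=\bw^\T\Sigma\bw. \tag*{$\Box$}
\]

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:main}.}

\medskip\noindent\emph{Step 1: Diagonalization.}
For orthogonal $O$, the matrix $WO$ has the same law as $W$ and gives the same $K$. So the law of $(K,\by)$ in \eqref{reduced} depends on $\bv$ only through $\|\bv\|=\sigma\eta$. We may therefore take $\bv$ uniform on the sphere of that radius, independent of $W$ and $\be_C$.

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $K$, so that $\lambda_i=0$ for $i>k$. Let $W=\sqrt k\,UDQ^\T$ be a singular value decomposition, with $U,Q$ orthogonal and $D_{ii}=\sqrt{\lambda_i}$. Take independent $\N(0,1)$ variables $g_i,\varepsilon_i$ $(i\ge1)$, independent of $W$, and put $R^2=k^{-1}\sum_{i\le k}g_i^2$. The choices
\[
\bv=\frac{\sigma\eta}{\sqrt k\,R}\,Q(g_1,\dots,g_k)^\T,\qquad \be_C=\sigma U(\varepsilon_1,\dots,\varepsilon_n)^\T
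\]
have the required joint law given $W$. They give $(U^\T\by)_i=\sigma(\eta\sqrt{\lambda_i}\,g_i/R+\varepsilon_i)$. Set
\[
p_i=\frac{\eta^2\lambda_i}{1+\eta^2\lambda_i},\qquad q_i=1-p_i,\qquad
\xi_i=\frac{\sqrt{q_i}}{\sigma}(U^\T\by)_i=\frac{\sqrt{p_i}\,g_i}{R}+\sqrt{q_i}\,\varepsilon_i .
\]
The $p_i$ are the eigenvalues of $P$, in decreasing order.

Substitute $a=\sigma^2\alpha$ and $t=\eta^2\beta/\alpha$ in \eqref{lik}. Since $a(1+t\lambda_i)=\sigma^2(\alpha q_i+\beta p_i)/q_i$, maximizing $\ell$ is equivalent to minimizing
\[
F(\alpha,\beta)=\sum_{i=1}^n\Big(\log d_i+\frac{\xi_i^2}{d_i}\Big),\qquad d_i=\alpha q_i+\beta p_i,
\]
over $(0,\infty)^2$. The true parameters correspond to $(\alpha,\beta)=(1,1)$. We write
\[
x_i=(q_i,p_i)^\T,\qquad \delta=(\alpha-1,\beta-1)^\T,\qquad G_n=\frac1n\sum_{i=1}^nx_ix_i^\T .
\]
Thus $d_i=1+x_i^\T\delta$, $|d_i-1|\le\|\delta\|$ and $\det G_n=s_n^2$.

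It suffices to show that every subsequence has a further subsequence along which the conclusions hold. So assume that $\eta^2\to\eta_0^2\in(0,\infty)$. By the Marchenko--Pastur theorem, $G_n\to G$ in probability. Here $G$ is the second moment matrix of $(1-\pi,\pi)^\T$, where $\pi=\eta_0^2\lambda/(1+\eta_0^2\lambda)$ and $\lambda\sim\mu$. Its determinant $s^2=\Var(\pi)$ satisfies
\begin{equation}\label{spos}
0<s^2<\E\pi^2\le\mu((0,\infty))\le\rho,
\end{equation}
so $G$ is positive definite. Also $n^{-1}\sum_i\lambda_i=(nk)^{-1}\sum_{i,j}W_{ij}^2\to1$ in probability. Realize the matrices $W$ for all $n$ on one probability space, and pass to a subsequence along which both limits hold almost surely. We condition on these matrices from now on, so the $p_i$ are nonrandom. The conditioning is removed at the end by bounded convergence.

\medskip\noindent\emph{Step 2: Three estimates.}
Let $r_i=\xi_i^2-1$ and $b=(0,1)^\T$.

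\begin{lemma}\label{lem}
\begin{itemize}
\item[(a)] $M:=\max_{j\le n}\big|\sum_{i\le j}r_i\big|=O_P(\sqrt n)$.
\item[(b)] $n^{-1/2}\sum_ix_ir_i\tod\N\big(0,\,2G-2\rho^{-1}Gbb^\T G\big)$.
\item[(c)] $L:=n^{-1}\sum_i|\xi_i|^{-1/2}=O_P(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $R^2-1=k^{-1}\sum_{i\le k}(g_i^2-1)=O_P(n^{-1/2})$, and
\begin{equation}\label{expand}
r_i=\frac{p_i(g_i^2-1)}{R^2}+\frac{2\sqrt{p_iq_i}\,g_i\varepsilon_i}{R}+q_i(\varepsilon_i^2-1)-\frac{p_i(R^2-1)}{R^2}.
\end{equation}

(a) Apart from its denominator, each of the first three terms is a sequence of independent centered variables with variances at most $2$. By Kolmogorov's inequality, its partial sums are uniformly $O_P(\sqrt n)$. The last term contributes at most $n|R^2-1|/R^2=O_P(\sqrt n)$.

(b) Fix $c\in\R^2$, and put $c_i=c^\T x_i$ and $\gamma=k^{-1}\sum_ic_ip_i=(n/k)\,c^\T G_nb$. These numbers are bounded. Multiply \eqref{expand} by $c_i$ and sum. Each of the four sums is $O_P(\sqrt n)$, so we may replace the denominators by $1$ at a cost of $o_P(\sqrt n)$:
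\[
\sum_{i\le n}c_ir_i=\sum_{i\le n}c_i(\zeta_i^2-1)-\gamma\sum_{i\le k}(g_i^2-1)+o_P(\sqrt n),\qquad
\zeta_i=\sqrt{p_i}\,g_i+\sqrt{q_i}\,\varepsilon_i .
\]
Grouped by $i$, the two sums on the right consist of $\max(n,k)$ independent centered variables with bounded fourth moments. Now $\Var(\zeta_i^2)=2$, $\Cov(\zeta_i^2,g_i^2)=2p_i$, and $p_i=0$ for $i>k$. So the total variance is
\[
2\sum_ic_i^2-4k\gamma^2+2k\gamma^2=2n\Big\{c^\T G_nc-\frac nk(c^\T G_nb)^2\Big\}.
\]
Lyapunov's theorem and the Cram\'er--Wold device give (b).

(c) The standard normal density is below $1/2$, so $\E|w+\varepsilon_i|^{-1/2}\le1+\frac12\int_{-1}^1|z|^{-1/2}dz=3$ for every real $w$. Conditioning on the $g$'s gives $\E|\xi_i|^{-1/2}\le3q_i^{-1/4}\le3(1+\eta^2\lambda_i)$. Hence $\E L$ is bounded.
\end{proof}

Write $S_j=\sum_{i\le j}r_i$. For any function $\varphi$ on $[0,1]$, summation by parts gives
\[
\sum_{i\le n}\varphi(p_i)r_i=\varphi(p_n)S_n+\sum_{i<n}\{\varphi(p_i)-\varphi(p_{i+1})\}S_i .
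\]
Because the $p_i$ are ordered, it follows that
\begin{equation}\label{abel}
\Big|\sum_i\varphi(p_i)r_i\Big|\le M\big(\sup|\varphi|+\mathrm{TV}(\varphi)\big),
\end{equation}
where TV is total variation. This holds for all $\varphi$ at once, so $\varphi$ may depend on the data.

\medskip\noindent\emph{Step 3: Consistency.}
Take any $(\alpha,\beta)\in(0,\infty)^2$ with $F(\alpha,\beta)\le F(1,1)=\sum_i\xi_i^2$. Let $\kappa=n^{-1/4}$ and $\tilde d_i=\max(d_i,\kappa)$.

The function $f_i(d)=\log d+\xi_i^2/d$ decreases on $(0,\xi_i^2]$ and has minimum value $\log\xi_i^2+1$. So raising $d_i$ to $\tilde d_i$ can increase $f_i$ only if both $d_i<\kappa$ and $\xi_i^2<\kappa$. In that case $f_i(\kappa)\le\log\kappa+1$, and the increase is at most $\log(\kappa/\xi_i^2)\le4\kappa^{1/4}|\xi_i|^{-1/2}$. Therefore
\[
\sum_if_i(\tilde d_i)\le\sum_i\xi_i^2+4n\kappa^{1/4}L .
\]
Substituting $\xi_i^2=1+r_i$ and rearranging,
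\begin{equation}\label{basic}
\sum_i\Big(\log\tilde d_i+\frac1{\tilde d_i}-1\Big)
\le\sum_i\Big(1-\frac1{\tilde d_i}\Big)r_i+4n\kappa^{1/4}L
\le\frac{2M}\kappa+4n\kappa^{1/4}L=:nA_n .
\end{equation}
The second inequality is \eqref{abel}, since $1-1/\tilde d_i$ is a monotone function of $p_i$ with values in $[1-1/\kappa,1]$. The quantity $A_n$ does not depend on $(\alpha,\beta)$, and $A_n=o_P(1)$ by Lemma \ref{lem}(a) and (c).

For every $d>0$,
\[
\log d+\frac1d-1=\int_1^d\frac{z-1}{z^2}\,dz\ge\frac{(d-1)^2}{2\max(1,d)^2}.
\]
Also $\max(1,\tilde d_i)\le1+\|\delta\|$ and $|d_i-\tilde d_i|\le\kappa$. So \eqref{basic} and the triangle inequality give
\[
(\delta^\T G_n\delta)^{1/2}=\Big\{\frac1n\sum_i(d_i-1)^2\Big\}^{1/2}\le\sqrt{2A_n}\,(1+\|\delta\|)+\kappa .
\]
Since $G_n\to G$ and $G$ is positive definite, $\|\delta\|/(1+\|\delta\|)=o_P(1)$ uniformly over the set $\{F\le F(1,1)\}$. With probability tending to one, this set lies in the disc $\|\delta\|\le1/2$, which is a compact subset of $(0,\infty)^2$. Then $F$ attains its minimum, and every minimizer $\hat\delta=(\hat\alpha-1,\hat\beta-1)^\T$ satisfies $\hat\delta=o_P(1)$. As $\hat\eta^2=\eta^2\hat\beta/\hat\alpha$, this proves consistency.

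\medskip\noindent\emph{Step 4: Asymptotic normality.}
At the minimizer, $\nabla F=\sum_ix_i(\hat d_i-\xi_i^2)/\hat d_i^{\,2}=0$, where $\hat d_i=1+x_i^\T\hat\delta$. Equivalently,
\begin{equation}\label{wls}
\Big(\sum_i\frac{x_ix_i^\T}{\hat d_i^{\,2}}\Big)\hat\delta=\sum_i\frac{x_ir_i}{\hat d_i^{\,2}} .
\end{equation}
Since $\max_i|\hat d_i-1|\le\|\hat\delta\|=o_P(1)$, the matrix on the left is $n\{G+o_P(1)\}$.

For the right side, let $x(p)=(1-p,p)^\T$. When $\|\hat\delta\|\le1/2$, the function $p\mapsto x(p)\{(1+x(p)^\T\hat\delta)^{-2}-1\}$ and its derivative are bounded on $[0,1]$ by an absolute constant times $\|\hat\delta\|$. Applying \eqref{abel} to each coordinate shows that the right side of \eqref{wls} is
\[
\sum_ix_ir_i+O(M\|\hat\delta\|)=\sum_ix_ir_i+o_P(\sqrt n).
\]
Lemma \ref{lem}(b) now gives
\[
\sqrt n\,\hat\delta\tod\N\big(0,\,2G^{-1}-2\rho^{-1}bb^\T\big),\qquad
G^{-1}=\frac1{s^2}\begin{pmatrix}\E\pi^2&-\E\{\pi(1-\pi)\}\\-\E\{\pi(1-\pi)\}&\E(1-\pi)^2\end{pmatrix}.
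\]
Because $\hat\sigma^2/\sigma^2-1=\hat\alpha-1$ and $\hat\eta^2/\eta^2-1=(\hat\beta-\hat\alpha)/\hat\alpha$, we obtain
\[
\sqrt n\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)\tod\N\Big(0,\frac{2\,\E\pi^2}{s^2}\Big),\qquad
\sqrt n\Big(\frac{\hat\eta^2}{\eta^2}-1\Big)\tod\N\Big(0,\frac2{s^2}-\frac2\rho\Big).
\]
Both variances are positive by \eqref{spos}. By \eqref{variances}, they are the limits of $\psi_n/\sigma^4$ and of $V_n/\{h^4(1-h^2)^2\}$, respectively. Finally,
\[
\hat h^2-h^2=h^2(1-\hat h^2)\Big(\frac{\hat\eta^2}{\eta^2}-1\Big),
\]
so Slutsky's theorem gives \eqref{clt} and the last assertion of the proposition. \hfill$\Box$

\end{document}
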